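# A Short Proof of the Triality Theorem for Quartic Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the triality theorem of Gao and Wu for fourth-order polynomials, in both its strong and its refined form. Completing two squares gives an exact formula for the difference between the primal function and its canonical dual. The min-max duality, the double-max duality and, in equal dimensions, the double-min duality follow by comparing function values. These statements need neither Hessians nor the non-degeneracy assumption of the original theorem. In unequal dimensions, a one-line matrix identity gives the weak double-min duality on explicit subspaces. Three examples illustrate the results.

## 1. Introduction and Motivation

Triality theory relates the extrema of a nonconvex function to those of its canonical dual. Its *min-max duality*, which goes back to Gao and Strang [4], identifies global minimizers. Its *double-max* and *double-min dualities* concern local extrema [2]. Gao noted in 2003 that the double-min duality needs further conditions [3], and Voisei and Zălinescu gave counterexamples to unrestricted versions of the theory [13]. For quartic polynomials with non-degenerate critical points, Gao and Wu [5] proved that the double-min duality holds when the primal and dual dimensions agree, and that it holds on a subspace otherwise.

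Earlier proofs of the local statements compare the two Hessians. The proof in [5] uses singular value decompositions, simultaneous diagonalization, order reversal under matrix inversion and a Schur complement lemma. Jin and Gao [8] follow a similar route. In [6], Gao and Wu shorten the double-max part with the Sherman–Morrison–Woodbury formula, but keep both decompositions for unequal dimensions. The simplest treatment known to us, and the closest to ours, is Zălinescu's [14]. He proves the min-max duality directly, and bases the local statements on a comparison of the extreme eigenvalues of two operators $LL^*$ and $L^*L$ [14, Propositions 2, 8 and 9].

Our aim is to remove this matrix theory. Near the critical points in question, the natural maps between the primal and dual variables never decrease the function value. Local maxima therefore pull back along these maps, and local minima push forward when the maps are open. No eigenvalue, matrix factorization or Schur complement is needed.

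Section 2 sets up the problem and proves the basic identity. Sections 3 and 4 prove the two theorems of [5]. Examples follow in Section 5. The Appendix, which the main proof does not use, treats more general canonical functions.

## 2. Canonical Duality: A Brief Review and a Gap Identity

Let $m,n\ge1$, let $A,B^1,\dots,B^m$ be real symmetric $n\times n$ matrices, and let $f\in\mathbb R^n$, $d\in\mathbb R^m$. Put
$$
\Lambda(x)=\{\tfrac12x^TB^kx\}_{k=1}^m,\qquad s(x)=\Lambda(x)-d,\qquad G(\sigma)=A+\sum_{k=1}^m\sigma_kB^k .
$$
Let $\mathcal S_a$ be the set of $\sigma\in\mathbb R^m$ for which $G(\sigma)y=f$ is solvable, and write $y(\sigma)=G(\sigma)^{-1}f$. As in [5], a generalized inverse is meant when $G(\sigma)$ is singular. The primal and canonical dual functions are
$$
\Pi(x)=\tfrac12|s(x)|^2+\tfrac12x^TAx-f^Tx,\qquad x\in\mathbb R^n,
$$
$$
\Pi^d(\sigma)=-\tfrac12f^Ty(\sigma)-\tfrac12|\sigma|^2-d^T\sigma,\qquad \sigma\in\mathcal S_a .
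$$
Weights $\beta_k>0$ on the squares are covered by multiplying $B^k$ and $d_k$ by $\sqrt{\beta_k}$ and rescaling $\sigma_k$. We set
$$
\mathcal S_a^+=\{\sigma\in\mathcal S_a\mid G(\sigma)\succeq0\},\qquad 
\mathcal S_a^-=\{\sigma\in\mathbb R^m\mid G(\sigma)\prec0\}.
$$
The set $\mathcal S_a^-$ is open, and $y$ is smooth on it.

Where $G(\sigma)$ is invertible, differentiation gives $\nabla\Pi^d(\sigma)=s(y(\sigma))-\sigma$. Following the criticality equation of [5], we call $\bar\sigma\in\mathcal S_a$ *critical* if this expression vanishes, whether or not $G(\bar\sigma)$ is invertible. Throughout, $\bar\sigma$ is a critical point and $\bar x$ is its primal partner:
$$
y(\bar\sigma)=\bar x,\qquad s(\bar x)=\bar\sigma. \tag{1}
$$

**Lemma 2.1 (Gap identity).** *For all $x\in\mathbb R^n$ and $\sigma\in\mathcal S_a$,*
$$
\Pi(x)-\Pi^d(\sigma)=\tfrac12|s(x)-\sigma|^2+\tfrac12\big(x-y(\sigma)\big)^TG(\sigma)\big(x-y(\sigma)\big). \tag{2}
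$$

**Proof.** Since $G(\sigma)y(\sigma)=f$, the two terms on the right are
$$
\tfrac12|s(x)|^2-\sigma^T\Lambda(x)+d^T\sigma+\tfrac12|\sigma|^2
\quad\text{and}\quad
\tfrac12x^TAx+\sigma^T\Lambda(x)-f^Tx+\tfrac12f^Ty(\sigma).
$$
Add them. ∎

By (1) and (2), $\Pi(\bar x)=\Pi^d(\bar\sigma)$. We denote this common value by $c$. Taking $x=y(\sigma)$, or $\sigma=s(x)$, removes one term of (2) and gives
$$
\Pi^d(\sigma)\le\Pi(y(\sigma))\quad\text{if }\sigma\in\mathcal S_a, \tag{3}
$$
$$
\Pi(x)\le\Pi^d(s(x))\quad\text{if }s(x)\in\mathcal S_a^-. \tag{4}
$$

**Remark 1 (Origin of the argument).** Formula (2) is an indefinite analogue of the Prager–Synge identity [10]. Its two terms measure how far $\Pi$ and $\Pi^d$ are from the Gao–Strang total complementary function. That both are partial maxima of this function when $G\prec0$ is recorded in [14, (5) and (11)]. Inequalities like (3) and (4) are familiar from the duality of differences of convex functions [1, 9, 12] and from Gao's bi-duality [2, Chapter 2]; see [15] for recent Morse-theoretic results in the former setting. Here we apply this idea to a coupling that is quadratic in $x$.

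## 3. Strong Triality: The Tri-Duality Theorem

Suppose for the moment that $\bar\sigma\in\mathcal S_a^-$, and put
$$
\bar G=G(\bar\sigma),\qquad F=[B^1\bar x,\dots,B^m\bar x]\in\mathbb R^{n\times m}.
$$
Then $G(\bar\sigma+v)\bar x=f+Fv$. For all $u$ and all small $v$ we have
$$
s(\bar x+u)=\bar\sigma+F^Tu+\Lambda(u),\qquad 
y(\bar\sigma+v)=\bar x-G(\bar\sigma+v)^{-1}Fv. \tag{5}
$$
Setting $\sigma=\bar\sigma$, or $x=\bar x$, in (2) now gives
$$
\Pi(\bar x+u)-c=\tfrac12|F^Tu+\Lambda(u)|^2+\tfrac12u^T\bar Gu, \tag{6}
$$
$$
\Pi^d(\bar\sigma+v)-c=-\tfrac12|v|^2-\tfrac12(Fv)^TG(\bar\sigma+v)^{-1}Fv. \tag{7}
$$
The right side of (6) is negative for small nonzero $u\in\ker F^T$, because $|\Lambda(u)|^2=O(|u|^4)$. The right side of (7) is negative for small nonzero $v\in\ker F$. Hence
$$
\begin{aligned}
\bar x\text{ is a local minimizer of }\Pi&\ \Longrightarrow\ \ker F^T=\{0\},\\
\bar\sigma\text{ is a local minimizer of }\Pi^d&\ \Longrightarrow\ \ker F=\{0\}.
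\end{aligned}\tag{8}
$$

The following result contains [5, Theorem 3.1], without its non-degeneracy assumption.

**Theorem 3.1 (Tri-Duality Theorem).** *Let $\bar\sigma$ be a critical point of $\Pi^d$ and let $\bar x=G(\bar\sigma)^{-1}f$.*

*If $\bar\sigma\in\mathcal S_a^+$, then*
$$
\Pi(\bar x)=\min_{\mathbb R^n}\Pi=\max_{\mathcal S_a^+}\Pi^d=\Pi^d(\bar\sigma). \tag{9}
$$

*If $\bar\sigma\in\mathcal S_a^-$, there is a neighborhood $\mathcal X_o\times\mathcal S_o\subset\mathbb R^n\times\mathcal S_a^-$ of $(\bar x,\bar\sigma)$ such that*
$$
\Pi(\bar x)=\max_{\mathcal X_o}\Pi\iff\Pi^d(\bar\sigma)=\max_{\mathcal S_o}\Pi^d \tag{10}
$$
*and, provided $m=n$,*
$$
\Pi(\bar x)=\min_{\mathcal X_o}\Pi\iff\Pi^d(\bar\sigma)=\min_{\mathcal S_o}\Pi^d. \tag{11}
$$

**Proof.** *Min-max duality.* By (2), $\Pi(x)\ge\Pi^d(\sigma)$ on $\mathbb R^n\times\mathcal S_a^+$. Equality holds at $(\bar x,\bar\sigma)$, which proves (9).

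Now let $\bar\sigma\in\mathcal S_a^-$. By (1) and continuity, $s$ sends points near $\bar x$ to points of $\mathcal S_a^-$ near $\bar\sigma$, and $y$ sends points near $\bar\sigma$ to points near $\bar x$. It suffices to prove the equivalences for local extrema. We then choose $\mathcal X_o$ and $\mathcal S_o$ so small that any local extremum at $\bar x$ or $\bar\sigma$ is an extremum over that neighborhood.

*Double-max duality.* If $\Pi\le c$ near $\bar x$, then (3) gives $\Pi^d\le\Pi\circ y\le c$ near $\bar\sigma$. If $\Pi^d\le c$ near $\bar\sigma$, then (4) gives $\Pi\le\Pi^d\circ s\le c$ near $\bar x$.

*Double-min duality.* Let $m=n$, and suppose that either point is a local minimizer. By (8), $F$ is invertible. So are the derivatives $s'(\bar x)=F^T$ and $y'(\bar\sigma)=-\bar G^{-1}F$ given by (5). By the inverse function theorem, $s$ and $y$ map neighborhoods of $\bar x$ and $\bar\sigma$ onto neighborhoods of $\bar\sigma$ and $\bar x$, respectively. If $\Pi^d\ge c$ on a small neighborhood $U$ of $\bar\sigma$, then $\Pi\ge c$ on $y(U)$ by (3). If $\Pi\ge c$ on a small neighborhood $U$ of $\bar x$, then $\Pi^d\ge c$ on $s(U)$ by (4). ∎

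## 4. Refined Triality for Unequal Dimensions

Let $\bar\sigma\in\mathcal S_a^-$. The weak double-min duality is stated on affine subspaces, so we replace $y$ and $s$ by their derivatives
$$
P=-\bar G^{-1}F,\qquad Q=F^T,
$$
and define
$$
\mathcal X_\flat=\bar x+P\,\mathbb R^m,\qquad \mathcal S_\flat=\bar\sigma+Q\,\mathbb R^n .
$$
By (6) and (7), the gradients $\nabla\Pi(\bar x)$ and $\nabla\Pi^d(\bar\sigma)$ vanish, and the Hessians are
$$
H=\nabla^2\Pi(\bar x)=\bar G+FF^T,\qquad K=\nabla^2\Pi^d(\bar\sigma)=-I-F^T\bar G^{-1}F .
$$

**Lemma 4.1.** *Let $\bar\sigma\in\mathcal S_a^-$ and $\det H\ne0$. If $\bar\sigma$ is a local minimizer of $\Pi^d$, then $P^THP\succ0$. If $\bar x$ is a local minimizer of $\Pi$, then $Q^TKQ\succ0$.*

**Proof.** Multiplying out gives the usual push-through identity
$$
HP=-F-FF^T\bar G^{-1}F=FK .
$$
Multiply it by $P^T$ on the left, or by $F^T$ on the right. Since $P^TF=I+K$ and $PF^T=I-\bar G^{-1}H$, we obtain
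$$
P^THP=K+K^2,\qquad Q^TKQ=H+H(-\bar G)^{-1}H. \tag{12}
$$
If $\bar\sigma$ is a local minimizer, then $K\succeq0$, and $P$ is injective by (8). Thus $FK=HP$ is injective, so $K\succ0$ and $P^THP\succ0$. If $\bar x$ is a local minimizer, then $H\succeq0$. Hence $H\succ0$ and $Q^TKQ\succ0$. ∎

The next result is [5, Theorem 4.3]. There all critical points of $\Pi$ are assumed non-degenerate. We need this only at $\bar x$, and only for the weak statements.

**Theorem 4.2 (Refined Triality Theorem).** *Let $\bar\sigma$ be a critical point of $\Pi^d$ and let $\bar x=G(\bar\sigma)^{-1}f$. For all $m,n$, the min-max duality (9) holds if $\bar\sigma\in\mathcal S_a^+$, and the double-max duality (10) holds if $\bar\sigma\in\mathcal S_a^-$. If $\bar\sigma\in\mathcal S_a^-$ and $\det\nabla^2\Pi(\bar x)\neq0$, then $\mathcal X_o\times\mathcal S_o$ can be chosen so that the following also hold.*

1. *If $m<n$ and $\bar\sigma$ is a local minimizer of $\Pi^d$, then $\bar x$ is a saddle point of $\Pi$, $\dim\mathcal X_\flat=m$, and*
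$$
\Pi(\bar x)=\min_{\mathcal X_o\cap\mathcal X_\flat}\Pi=\min_{\mathcal S_o}\Pi^d=\Pi^d(\bar\sigma).
$$

2. *If $m>n$ and $\bar x$ is a local minimizer of $\Pi$, then $\bar\sigma$ is a saddle point of $\Pi^d$, $\dim\mathcal S_\flat=n$, and*
$$
\Pi(\bar x)=\min_{\mathcal X_o}\Pi=\min_{\mathcal S_o\cap\mathcal S_\flat}\Pi^d=\Pi^d(\bar\sigma).
$$

**Proof.** Statements (9) and (10) were proved above for all $m,n$.

In case 1, Lemma 4.1 gives $P^THP\succ0$. So $P$ has rank $m$, and $\bar x$ is a strict local minimizer of $\Pi$ on $\mathcal X_\flat$. Since $m<n$, there is a nonzero $u\in\ker F^T$, and $u^THu=u^T\bar Gu<0$. Thus $H$ is indefinite and $\bar x$ is a saddle point.

In case 2, Lemma 4.1 gives $Q^TKQ\succ0$. So $Q$ has rank $n$, and $\bar\sigma$ is a strict local minimizer of $\Pi^d$ on $\mathcal S_\flat$. Since $m>n$, there is a nonzero $v\in\ker F$, and $v^TKv=-|v|^2<0$. Thus $K$ is indefinite and $\bar\sigma$ is a saddle point.

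In both cases the displayed minima equal $c$ once the neighborhoods are small enough. ∎

**Remark 2 (The subspaces).** In [5, Lemma 4.1], the directions of $\mathcal X_\flat$ are the first $m$ vectors of a basis that diagonalizes both quadratic forms $\bar G$ and $FF^T$. The remaining vectors span $\ker F^T$. The first $m$ therefore span the $\bar G$-orthogonal complement of $\ker F^T$, which is the range of $\bar G^{-1}F$. So our $\mathcal X_\flat$ is the subspace constructed there. The construction of $\mathcal S_\flat$ is left to analogy in [5], and the analogue is $(\ker F)^\perp=Q\,\mathbb R^n$.

**Remark 3 (Equal dimensions).** When $m=n$ and $\det H\neq0$, the matrices $P$ and $Q$ are square, so Lemma 4.1 proves (11) as well. The inverse function theorem serves only to remove the non-degeneracy assumption. At non-degenerate points one could also match the signs of $H$ and $K$ by Haynsworth's inertia formula [7]. Example 1 shows what such an argument would miss.

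## 5. Examples

In each example $\bar\sigma=0$ is critical and $\bar G=A\prec0$.

**Example 1 ($m=n=2$).** Let
$$
A=-\begin{pmatrix}\frac12&0\\0&1\end{pmatrix},\quad 
B^1=\begin{pmatrix}1&0\\0&-2\end{pmatrix},\quad 
B^2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad 
d=-f=\begin{pmatrix}\frac12\\0\end{pmatrix}.
$$
Then $\bar x=(1,0)^T$ and
$$
\Pi(x)=\tfrac14+\tfrac18(x_1-1)^2\big[(x_1+1)^2-2\big]+\tfrac12x_2^4,
$$
$$
\Pi^d(\sigma)=\frac{1+2\sigma_1}{4(1-4\sigma_1^2-2\sigma_2^2)}-\tfrac12|\sigma|^2-\tfrac12\sigma_1 .
$$
Both $H=\operatorname{Diag}(\frac12,0)$ and $K=\operatorname{Diag}(1,0)$ are singular, so the second derivative test is inconclusive. The formula for $\Pi$ shows that $\bar x$ is a local minimizer. By Theorem 3.1, so is $\bar\sigma$.

**Example 2 ($n=2$, $m=1$).** Let $A=-I$, $B^1=I$, $d=2$ and $f=(-2,0)^T$. Then $\bar x=P=(2,0)^T$, $H=\operatorname{Diag}(3,-1)$ and $K=3$. Thus $\bar\sigma$ is a local minimizer, and the saddle point $\bar x$ minimizes $\Pi$ locally on the $x_1$-axis.

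The strict inequality in Lemma 4.1 matters. The vector $p=(1,\sqrt3)^T$ satisfies $p^THp\ge0$, yet $\Pi(\bar x+tp)=2+4t^3+2t^4$ has no local minimum at $t=0$.

**Example 3 ($n=1$, $m=2$).** Let $A=f=-1$, $B^1=B^2=1$ and $d=(\frac12,\frac12)^T$. Then $\bar x=1$, $H=1$, $Q=(1,1)^T$ and
$$
\Pi^d(\sigma)=\tfrac12+\sigma_1\sigma_2+O(|\sigma|^3).
$$
Thus $\bar x$ is a local minimizer, and the saddle point $\bar\sigma$ minimizes $\Pi^d$ locally on the line $\sigma_1=\sigma_2$.

## 6. Appendix

Zălinescu's local results assume that the canonical function is twice differentiable with positive definite Hessian. He raises the question of the two local dualities for convex functions $V$ that are only of Legendre type [14]. The argument of Section 3 applies to this class. We use the fact that, for such $V$, the gradient $\nabla V$ is a homeomorphism from $\operatorname{int}\operatorname{dom}V$ onto $\operatorname{int}\operatorname{dom}V^*$ [11, Theorem 26.5].

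In this section let $\Lambda_k(x)=\frac12x^TB^kx+b_k^Tx$ and $f_\sigma=f-\sum_k\sigma_kb_k$. Put $s=\nabla V\circ\Lambda$, $y(\sigma)=G(\sigma)^{-1}f_\sigma$ and
$$
\Pi(x)=V(\Lambda(x))+\tfrac12x^TAx-f^Tx,\qquad \Pi^d(\sigma)=-\tfrac12f_\sigma^Ty(\sigma)-V^*(\sigma).
$$

**Proposition 6.1.** *Let $V$ be a closed proper convex function of Legendre type. Suppose that $\Lambda(\bar x)\in\operatorname{int}\operatorname{dom}V$, that (1) holds, and that $G(\bar\sigma)\prec0$. Then, on suitable neighborhoods, (10) holds, and so does (11) if $m=n$.*

**Proof.** We work near $(\bar x,\bar\sigma)$. The same expansion proves (2) with its first term replaced by
$$
R(x,\sigma)=V(\Lambda(x))+V^*(\sigma)-\sigma^T\Lambda(x).
$$
By the Fenchel–Young inequality, $R\ge0$, with equality exactly when $\sigma=s(x)$. This gives (3) and (4).

Let $F$ have columns $B^k\bar x+b_k$. The formula for $y$ in (5) is unchanged. For small nonzero $v\in\ker F$ we get $\Pi^d(\bar\sigma+v)-c=-R(\bar x,\bar\sigma+v)<0$. For $u\in\ker F^T$ we have $\Lambda(\bar x+u)-\Lambda(\bar x)=O(|u|^2)$. Differentiability of $V$ then gives $R(\bar x+u,\bar\sigma)=o(|u|^2)$, so $\Pi(\bar x+u)-c=\frac12u^T\bar Gu+o(|u|^2)$. This proves (8).

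Finally, if $F$ is invertible, then $\Lambda$ is a local diffeomorphism at $\bar x$, so $s$ is a local homeomorphism there. The proofs of (10) and (11) now apply. ∎

## 7. Concluding Remarks

The strong statements of the triality theorem all come from the identity (2). Its sign gives the min-max duality, the continuity of $s$ and $y$ gives the double-max duality, and their openness gives the double-min duality. This explains why only the last depends on the dimensions. Non-degeneracy is used only in Lemma 4.1, to obtain minimality on the affine subspaces $\mathcal X_\flat$ and $\mathcal S_\flat$.
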